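\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\allowdisplaybreaks
\begin{document}

\title{Limits of Peak Age-of-Information\\ in the Presence of Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how small the peak age-of-information (PAoI) can be made by scheduling uncoded packets in an $M/M/1$ system with arrival rate $\lambda$, service rate $\mu$ and delivery probability $p$. Chen and Huang computed the PAoI of five policies in this system. We derive a lower bound for all policies and show that it is exactly the offline optimum. Their preemptive retransmission policy is always within a factor $\kappa\approx1.1187$ of this bound, with equality if and only if $\lambda=p\mu$. Against causal policies with feedback, its worst-case factor lies between $1.093$ and $\kappa$. For fixed $\mu$ and $p$, we also prove matching upper and lower bounds on the causal optimum in both traffic limits. As $\lambda\to0$ with $p<1$, the absence of feedback costs an additive term of order $\lambda\ln^2(1/\lambda)$, whose constant we determine. As $\lambda\to\infty$ with preemption allowed, the optimum is $\frac{1}{p\mu}+\frac{2-1/e}{\lambda}+O(\lambda^{-2})$, with or without feedback.
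\end{abstract}

\section{Introduction}
A monitor that follows a remote process over an unreliable link depends on the sender's choice of what to transmit. The sender can repeat an update that may have been lost, move on to a newer one, or leave the link free. To judge a rule for making this choice, one needs to know what the best rule would achieve.

The usual measure of freshness is the \emph{age-of-information} (AoI) of \cite{kaul}. The mean of its local maxima, called the \emph{peak age-of-information} (PAoI), was introduced in \cite{costa}. Chen and Huang \cite{chen} obtained the PAoI of an $M/M/1$ system with delivery errors under First-Come-First-Served (FCFS), two Last-Come-First-Served (LCFS) policies and two retransmission policies, none of which uses feedback. In particular, always sending the newest packet gives
\begin{equation}\label{rt}
A_P^{RT,pre}=\frac1\lambda+\frac1{p\mu}+\frac1{\lambda+p\mu}
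\end{equation}
with preemption, and $A_P^{RT,non}=A_P^{RT,pre}+1/\mu$ without it.

Several other works address optimality. \cite{bedewy} proves that preemptively serving the newest packet minimizes the age process in stochastic order when service is exponential, and lists average peak age among the metrics covered. However, a lower age curve can have fewer peaks and a higher mean peak, so this ordering does not bound PAoI. This effect is pointed out in \cite{xu}, which shows that LCFS does not minimize PAoI among non-preemptive work-conserving disciplines. The minimum PAoI is found in \cite{champati} for a source that generates updates at will. For random arrivals, \cite{akar} tunes preemption rules in a bufferless system, and \cite{li} optimizes preemption for running age costs. Retransmission without feedback in random access is studied in \cite{munari}.

To our knowledge, the minimum PAoI over all policies in the model of \cite{chen} has not been characterized. The difficulty is that it can pay to send an old packet before a new one. The sender's state then includes the ages of all stored packets and, without feedback, its belief about which of them were received.

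We first solve the offline problem, in which the sender knows the future. The minimum PAoI is the root $L$ of
\begin{equation}\label{L}
\lambda\,\E\{(L-B)^+\}=1,
\end{equation}
where $B$ is the busy period of an $M/M/1$ queue with rates $\lambda$ and $p\mu$ (Theorem \ref{thm:off}). The largest value of $A_P^{RT,pre}/L$ is $\kappa\approx1.1187$ (Theorem \ref{thm:ratio}). Thus feedback, unlimited storage and knowledge of the future together reduce \eqref{rt} by less than $10.7\%$. At a suitable load, a causal policy with feedback already reduces it by $8.5\%$.

We then study causal policies for fixed $\mu$ and $p$. In light traffic with feedback, FCFS with retransmission until success is optimal up to an exponentially small term (Theorem \ref{thm:fb}). Without feedback and with $p<1$, every policy pays a further term of order $\lambda\ln^2(1/\lambda)$, and a non-preemptive repetition policy attains the best constant (Theorem \ref{thm:nf}). In heavy traffic with preemption, the coefficient of $1/\lambda$ is $2$ in \eqref{rt}, $2-1/e$ for the causal optimum, and $1$ for the offline optimum (Theorem \ref{thm:heavy}).

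Section \ref{sec:model} describes the model. Sections \ref{sec:off} and \ref{sec:ratio} give the offline optimum and compare it with \eqref{rt}. Sections \ref{sec:light} and \ref{sec:heavy} treat light and heavy traffic. Section \ref{sec:num} gives numerical values, and Section \ref{sec:con} concludes.

\section{System Model}\label{sec:model}
Packets arrive at the times $a(1)<a(2)<\cdots$ of a Poisson process with rate $\lambda$. We represent exponential service by an independent Poisson process of \emph{ticks} with rate $\mu$. Each tick is independently marked \emph{good} with probability $p\in(0,1]$. At a tick, the packet in service, if any, completes one transmission, and it is received if and only if the tick is good. We write
$$q\triangleq1-p,\qquad \nu\triangleq p\mu .$$
The sender may store all packets, send each any number of times, and idle. A transmission carries one packet, so there is no coding across packets.

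We consider four nested classes of policies.
\begin{enumerate}
\item \emph{Offline}: the packet sent at a tick may depend on the whole realization, provided that it has already arrived.
\item \emph{Causal with feedback}: the packet in service at time $t$ depends only on the arrivals, ticks and marks before $t$, and on independent randomization.
\item \emph{Feedback-free}: as in 2), but the marks are not observed.
\item \emph{Feedback-free and non-preemptive}: as in 3), and a packet put into service stays there until the next tick.
\end{enumerate}

The age is $\Delta(t)=t-\delta(t)$, where $\delta(t)$ is the latest arrival time of a packet received by time $t$ and $\delta(0)=0$. A reception is \emph{informative} if it increases $\delta$. Let $I(t)$ count the informative receptions in $[0,t]$. At the $i$-th one, the age drops from a peak $\Delta_i$ to the system time $T_i$ of the received packet. Since the age otherwise grows at unit rate,
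\begin{equation}\label{sum}
\sum_{i\le I(t)}\Delta_i+\Delta(t)=t+\sum_{i\le I(t)}T_i .
\end{equation}
An arbitrary policy need not be ergodic, so we define
\begin{equation}\label{def}
A_P\triangleq\limsup_{t\to\infty}\frac{t+\E\{\sum_{i\le I(t)}T_i\}}{\E\{I(t)\}} .
\end{equation}
If $\E\{I(t)\}/t\to r>0$ and $\E\{\sum_{i\le I(t)}T_i\}/t\to w$, then
\begin{equation}\label{rw}
A_P=(1+w)/r ,
\end{equation}
which is the usual mean peak for ergodic policies such as those of \cite{chen}. All our lower bounds also hold with $\liminf$ in \eqref{def}. The infima of $A_P$ over the four classes are denoted by
$$A^{off}\le A^{fb}\le A^{nf}\le A^{np}.$$

To obtain lower bounds, we linearize the ratio as in \cite{dinkelbach}. For $c>0$, define the reward
$$R_c(t)\triangleq\sum_{i\le I(t)}(c-T_i).$$

\begin{lemma}\label{lem:reward}
If $\E\{R_c(t)\}\le t+o(t)$, then $A_P\ge c$.
\end{lemma}
\begin{proof}
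By assumption, $c\,\E\{I(t)\}$ exceeds the numerator in \eqref{def} by at most $o(t)$. That numerator is at least $t$.
\end{proof}

\section{PAoI under Offline Scheduling}\label{sec:off}
\subsection{Analyzing a Matching}
The informative receptions of any policy match distinct arrivals to distinct later good ticks. We compare this matching with the \emph{stack matching}, which scans the good ticks in time order and gives each the latest earlier arrival that is still unmatched, if there is one. The following lemma is a version of the classical interchange argument for LCFS \cite{kingman,vasicek}.

\begin{lemma}\label{lem:stack}
Given finitely many arrivals and good ticks at distinct times, the stack matching maximizes $\sum(c-(s-a))^+$ over all matchings of arrivals $a$ to good ticks $s>a$.
\end{lemma}
\begin{proof}
The function $x\mapsto(c-x)^+$ is nonnegative, nonincreasing and convex. Let $s$ be the first good tick. If no arrival precedes it, delete it. Otherwise let $a$ be the last arrival before $s$, and consider a matching that does not contain $(a,s)$.

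If the matching uses at most one of $a$ and $s$, remove that pair, if any, and add $(a,s)$. The sum does not decrease. If it contains $(a',s)$ and $(a,s')$, then $a'<a<s<s'$. Replace these pairs by $(a,s)$ and $(a',s')$. The two delays keep their total and move further apart, so again the sum does not decrease.

Hence some optimal matching contains $(a,s)$. Delete this pair and use induction.
\end{proof}

The stack matching serves packet $n$ at time $a(n)+B_n$, where $B_n$ is the first $x$ for which $(a(n),a(n)+x]$ contains more good ticks than arrivals. Thus $B_n$ is independent of $a(n)$ and has the law of the busy period $B$, which can be infinite when $\lambda>\nu$. A busy period with $k$ further arrivals consists of $2k+1$ events, in one of $C_k=\frac1{k+1}\binom{2k}{k}$ orders. Its density $f_B$ on $(0,\infty)$ therefore satisfies
\begin{equation}\label{density}
\lambda f_B(x)=\sum_{k\ge0}C_k(\lambda\nu)^{k+1}\frac{x^{2k}}{(2k)!}e^{-(\lambda+\nu)x}.
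\end{equation}
The function $c\mapsto\lambda\E\{(c-B)^+\}$ increases continuously and strictly from $0$ to $\infty$. So \eqref{L} has a unique root $L$, and by \eqref{density} this root is symmetric in $\lambda$ and $\nu$.

\subsection{Computing PAoI}
The stack matching delivers packets out of order, so not all of its receptions are informative. An offline sender can restore the order at no cost.

\begin{theorem}\label{thm:off}
For all $\lambda,\mu>0$ and $p\in(0,1]$, every policy has $A_P\ge L$, and an offline policy attains equality. Thus $A^{off}=L$.
\end{theorem}
\begin{proof}
Applying Lemma \ref{lem:stack} on $[0,t]$ gives, for any policy,
$$R_L(t)\le\sum_{a(n)\le t}(L-B_n)^+ .$$
The right side has mean $\lambda t\,\E\{(L-B)^+\}=t$. Lemma \ref{lem:reward} gives $A_P\ge L$.

For equality, select the packets with $B_n\le L$ and the ticks matched to them. Send the $i$-th selected packet at the $i$-th selected tick, and send nothing else. This is feasible, because the first $i$ selected ticks are matched to $i$ distinct earlier selected arrivals. Every reception is now informative. Each packet selected by time $t-L$ contributes a selected tick by time $t$, so
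$$\E\{I(t)\}\ge\lambda(t-L)\Prob(B\le L).$$
The number of selected packets waiting at any time is the same under both matchings. Integrating it over $[0,t]$ gives
$$\sum_{i\le I(t)}T_i\le\sum_{a(n)\le t}B_n\ind\{B_n\le L\}.$$
Therefore
$$A_P\le\frac{1+\lambda\E\{B\ind\{B\le L\}\}}{\lambda\Prob(B\le L)}=L,$$
where the last step is \eqref{L}.
\end{proof}

\section{PAoI under Retransmission versus the Optimum}\label{sec:ratio}
\subsection{Analyzing the Lower Bound}
The ratio $A_P^{RT,pre}/L$ does not depend on the unit of time. To analyze it, we take $\lambda+\nu=1$ and put $z\triangleq\lambda\nu\in(0,\frac14]$. Then $A_P^{RT,pre}=(1+z)/z$. Define the following functions of $c$:
$$\pi_m\triangleq e^{-c}\frac{c^m}{m!},\quad P_m\triangleq\sum_{j\ge m}\pi_j,\quad h_m\triangleq\sum_{j\ge m}(j-m)\pi_j .$$
For $m\ge1$ we have $h_m'=P_m$ and $P_m'=\pi_{m-1}$. Integrating \eqref{density} twice gives
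\begin{equation}\label{F}
\lambda\E\{(c-B)^+\}=F(z,c)\triangleq\sum_{k\ge0}C_kz^{k+1}h_{2k+1}(c).
\end{equation}
Poisson tails decay faster than any exponential, so this series can be differentiated term by term. Define $c_0$, $\kappa$ and $\theta$ by
\begin{equation}\label{kappa}
F(\tfrac14,c_0)=1,\qquad\kappa\triangleq5/c_0,\qquad\theta\triangleq1/\kappa .
\end{equation}

We need the following rounded values at the point $c=4.47$.
\begin{center}
\begin{tabular}{c|cc}
$m$&$P_m$&$h_m$\\\hline
1&0.98855&3.48145\\
3&0.82302&1.72104\\
5&0.46219&0.60623\\
7&0.16513&0.14916\\
9&0.03888&0.02614\\
11&0.00636&0.00337\\
13&0.00076&0.00033
\end{tabular}
\end{center}
In each column, the entries for odd $m\ge15$ sum to less than $10^{-4}$. This gives $1.0001<F(\frac14,4.47)<1.0002$. Since $\partial_cF(\frac14,c)\ge P_1/4>0.24$ for $c\ge4$, we get
$$4.469<c_0<4.47,\qquad0.8938<\theta<0.894 .$$
In particular, $P_m(c_0)$ and $h_m(c_0)$ lie below their values at $4.47$ by less than $0.001$. Numerically, $c_0\approx4.4694$ and $\kappa\approx1.1187$.

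\begin{lemma}\label{lem:mono}
The function $G(z)\triangleq F(z,\theta(1+z)/z)$ is strictly increasing on $(0,\frac14]$.
\end{lemma}
\begin{proof}
Put $c=\theta(1+z)/z$, $y=c-\theta=\theta/z$ and $d=c-c_0\ge0$, so that $1/z=4+d/\theta$. Differentiating gives
$$\frac{G'(z)}z=\sum_{k\ge0}C_kz^{k-1}b_k,\quad b_k\triangleq(k+1)h_{2k+1}-yP_{2k+1}.$$
We regard $b_k$ as a function of $c$. At $c=c_0$ we have $y=4\theta<3.576$.

\emph{The term $k=0$.} Since $h_1\ge c-1$ and $P_1\le1$, we have $b_0\ge\theta-1$. Hence
\begin{equation}\label{b0}
b_0/z\ge-0.425-0.119d .
\end{equation}

\emph{The term $k=1$.} We have
$$b_1(c_0)\ge2(1.720)-3.576(0.8231)>0.49$$
and $b_1'=P_3-y\pi_2$. For $c\ge c_0$, the logarithmic derivative of $y\pi_2$ is $1/y+2/c-1<0$. As $\pi_2(c_0)<0.115$, it follows that $b_1'\ge0.822-3.576(0.115)>0.4$. Hence
\begin{equation}\label{b1}
b_1\ge0.49+0.4d .
\end{equation}

\emph{The term $k=2$.} We have
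$$b_2(c_0)\ge3(0.605)-3.576(0.4622)>0.16 .$$
Also $y\pi_4\le5\pi_5\le5\pi_5(5)<0.88$, while $2P_5>0.92$. So $b_2'=2P_5-y\pi_4>0$. Using $z\ge\frac14-\frac d{16\theta}$, we get
\begin{equation}\label{b2}
2zb_2\ge0.08-0.023d .
\end{equation}

\emph{The terms $k\ge3$.} For every $m$,
$$h_m=c\sum_{j\ge m}\frac{j+1-m}{j+1}\pi_j\ge\frac{cP_m}{m+1}.$$
Hence $b_k\ge(\frac c2-y)P_{2k+1}=-\frac{\theta(1-z)}{2z}P_{2k+1}$. Since $C_{k+1}<4C_k$, we also have $C_kz^{k-1}\le5z^2$. Let $Q=P_7+P_9+\cdots$. Then $Q(c_0)<0.212$, and
$$Q'=\pi_6+\pi_8+\cdots\le\tfrac12(1+e^{-2c})-e^{-c}\le\tfrac12 .$$
As $z(1-z)\le\frac3{16}$, we obtain
\begin{equation}\label{b3}
\sum_{k\ge3}C_kz^{k-1}b_k\ge-\frac{5\theta}2z(1-z)Q\ge-0.09-0.21d .
\end{equation}

Adding \eqref{b0}--\eqref{b3} gives $G'(z)/z\ge0.055+0.048d>0$.
\end{proof}

\subsection{Computing the Ratio}
\begin{theorem}\label{thm:ratio}
For all $\lambda,\mu>0$ and $p\in(0,1]$,
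$$A_P^{RT,pre}\le\kappa A^{off},$$
with $\kappa$ given by \eqref{kappa}. Equality holds if and only if $\lambda=p\mu$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:mono},
$$F(z,\theta A_P^{RT,pre})=G(z)\le G(\tfrac14)=1=F(z,L),$$
with equality exactly when $z=\frac14$, that is, when $\lambda=\nu$. Since $F$ is strictly increasing in $c$, the claim follows from Theorem \ref{thm:off}.
\end{proof}

Much of this factor can be gained causally. Let ARQ denote the policy with feedback that serves packets in arrival order and repeats each until it is received. For $\lambda<\nu$ this is an $M/M/1$ queue with service rate $\nu$, so \eqref{rw} gives
\begin{equation}\label{arq}
A_P^{ARQ}=\frac1\lambda+\frac1{\nu-\lambda}.
\end{equation}
At $\lambda=\nu/5$, the ratio of \eqref{rt} to \eqref{arq} is $82/75$. Therefore
\begin{equation}\label{range}
1.093<\frac{82}{75}\le\sup_{\lambda,\mu,p}\frac{A_P^{RT,pre}}{A^{fb}}\le\kappa<1.119 .
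\end{equation}

\emph{Remark:} The worst-case factor $\kappa$ and the bounds \eqref{range} remain valid if \eqref{rt} is replaced by the best of the five policies in \cite{chen}. The FCFS and LCFS policies send each packet once, so $r\le p\lambda$ and $A_P\ge1/(p\lambda)$. For $p\le0.4$, this is at least \eqref{rt} both at $\lambda=\nu$ and at $\lambda=\nu/5$.

\section{PAoI under Causal Policies in Light Traffic}\label{sec:light}
In this section $\mu$ and $p$ are fixed, and constants in $O(\cdot)$ depend only on them.

\subsection{Computing PAoI with Feedback}
\begin{theorem}\label{thm:fb}
Let $\lambda<\nu$ and $\gamma\triangleq(\sqrt\nu-\sqrt\lambda)^2$. Then
$$A_P^{ARQ}-\frac{\nu}{\gamma^2}e^{-\gamma/\lambda}\le A^{off}\le A^{fb}\le A_P^{ARQ}.$$
In particular, $A^{fb}=\frac1\lambda+\frac1\nu+\frac\lambda{\nu^2}+O(\lambda^2)$ as $\lambda\to0$.
\end{theorem}
\begin{proof}
Equation \eqref{L} can be written as $L=1/\lambda+\E\{\min(B,L)\}$. Since $\E\{B\}=1/(\nu-\lambda)$,
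$$A_P^{ARQ}-L=\E\{(B-L)^+\}\le\E\{(B-1/\lambda)^+\}.$$
Using $C_k\le4^k$ in \eqref{density} gives $f_B(x)\le\nu e^{-\gamma x}$. Integrating this bound completes the proof.
\end{proof}

\subsection{Analyzing Two Consecutive Packets}
Now let $p<1$ and remove the feedback. Define
$$\ell\triangleq\frac{\ln(\mu/\lambda)}{\ln(1/q)} .$$
When packet $n+1$ arrives soon after packet $n$, the sender must either delay $n+1$ or risk making $n$ obsolete before it is received. Losing $n$ costs a reward of about $1/\lambda$, so the risk matters until about $\ell$ ticks have passed. The next lemma makes this precise for every policy.

\begin{lemma}\label{lem:nf}
For $0<p<1$, as $\lambda\to0$,
$$A^{nf}\ge\frac1\lambda+\frac1\nu+\frac{\lambda\ell^2}{2\mu^2}-O(\lambda\ell).$$
\end{lemma}
\begin{proof}
Let $K$ be the largest integer with $q^K\ge2\lambda/(\mu p^2)$. Then $K=\ell+O(1)$, and $K\ge1$ for small $\lambda$. Fix a feedback-free policy. It suffices to show that $A_P\ge c$, where
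$$c\triangleq\frac1\lambda+\frac1\nu+\frac{\lambda K^2}{2\mu^2}.$$

For packet $n$, number the ticks after $a(n)$ as $1,2,\dots$, and define:
\begin{itemize}
\item $N_n$, the number of ticks in $(a(n),a(n+1))$;
\item $M_n$, the largest $m\in\{0,\dots,K\}$ such that $n$ is not sent at any of the ticks $1,\dots,m$;
\item $H_n$, the smallest number greater than $M_n$ that belongs to a good tick;
\item $\sigma_n$, the time from $a(n)$ to tick $H_n$.
\end{itemize}
Packet $n$ cannot be received before $a(n)+\sigma_n$. Because there is no feedback, the marks are independent of the arrivals, the tick times and the schedule. Hence $\E\{H_n\}=\E\{M_n\}+1/p$. The event $\{H_n\le k\}$ is determined by the history up to tick $k$, so Wald's identity gives
\begin{equation}\label{wald}
\E\{\sigma_n\}=\frac1\nu+\frac{\E\{M_n\}}\mu .
\end{equation}

Let $E_n$ be the event that $M_{n+1}<K$ and that the first good tick after $a(n)$ has number $N_n+M_{n+1}+1$. On $E_n$ this tick carries packet $n+1$, so packet $n$ is never informative. By the same independence,
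\begin{equation}\label{En}
\Prob(E_n)=\E\{pq^{N_n+M_{n+1}}\ind\{M_{n+1}<K\}\}.
\end{equation}

Let $V_n=(c-T)^+$ if packet $n$ is informative with system time $T$, and $V_n=0$ otherwise. Checking the cases $\sigma_n\le c/2$ and $\sigma_n>c/2$ separately shows that
$$V_n\le c-\sigma_n-\frac c2\ind\{E_n\}+\sigma_n\ind\{\sigma_n>c/2\}.$$
The time $\sigma_n$ is at most the time to tick $K$ plus the further time to a good tick. So the last term has mean at most $4\E\{\sigma_n^3\}/c^2=O(\lambda^2K^3)$, uniformly over policies. With \eqref{wald},
\begin{equation}\label{Vn}
\E\{V_n\}\le c-\frac1\nu-\frac{\E\{M_n\}}\mu-\frac c2\Prob(E_n)+O(\lambda^2K^3).
\end{equation}

For all integers $N\ge0$ and $0\le M\le K$, we claim that
\begin{equation}\label{trade}
\frac M\mu+\frac c2pq^{N+M}\ind\{M<K\}\ge\frac{(K-N)^+}\mu .
\end{equation}
Put $j=K-N-M$. If $j\le0$, the first term suffices. If $j\ge1$, then $M<K$. By $c\ge1/\lambda$ and the choice of $K$, the second term is then at least $q^{-j}/(\mu p)$. This is at least $j/\mu$, because $q^{-j}\ge(1+p)^j\ge jp$. So \eqref{trade} holds.

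For $0\le k<K$,
$$\Prob(N_n=k)=\frac\lambda\mu\Big(1+\frac\lambda\mu\Big)^{-k-1}\ge\frac\lambda\mu\Big(1-\frac{\lambda K}\mu\Big).$$
Together with \eqref{En} and \eqref{trade}, this gives
$$\frac{\E\{M_{n+1}\}}\mu+\frac c2\Prob(E_n)\ge\frac{\lambda K(K+1)}{2\mu^2}-O(\lambda^2K^3).$$
Now sum \eqref{Vn} over $n\le m$. Replacing $M_n$ by $M_{n+1}$ changes the sum by at most $K/\mu$, so
$$\sum_{n\le m}\E\{V_n\}\le m\Big[\frac1\lambda-\frac{\lambda K}{2\mu^2}+O(\lambda^2K^3)\Big]+\frac K\mu .$$
Since $\lambda K^2\to0$, the bracket is at most $1/\lambda$ for all small $\lambda$. Fix such a $\lambda$ and take $m=\lceil\lambda t\rceil$. The expected number of packets $n>m$ arriving by time $t$ is at most $\sqrt{\lambda t}$, and each earns at most $c$. Thus $\E\{R_c(t)\}\le t+o(t)$, and Lemma \ref{lem:reward} applies.
\end{proof}

\subsection{Computing PAoI without Feedback}
For an integer $K\ge1$, consider the following policy, which we call Repeat$(K)$. Packets are served in arrival order, without preemption. Each packet gets $K$ \emph{mandatory} transmissions. It then gets up to $K$ \emph{optional} transmissions, each of which starts only if no other packet is waiting. The packet is discarded as soon as its transmissions stop.

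Suppose that $2\lambda K<\mu$. The queue is dominated by a stable $M/G/1$ queue with $2K$ exponential stages per packet, so it is regenerative with finite mean waiting time. Let $W$ be the stationary time until a packet's first transmission starts.

No optional transmission starts while a packet waits. An arrival therefore waits only for the mandatory work it finds and for the remainder of an optional transmission in progress. Each of the $K$ mandatory stages is in progress with probability $\lambda/\mu$, and an optional one with probability at most $\lambda K/\mu$. Poisson arrivals see time averages, so Little's law gives
$$\E\{W\}\le\frac K\mu\lambda\E\{W\}+\frac{\lambda K(K+1)}{2\mu^2}+\frac{\lambda K}{\mu^2},$$
and hence
$$\E\{W\}\le\bar W\triangleq\frac{\lambda K(K+3)}{2\mu^2(1-\lambda K/\mu)} .$$

A packet gets fewer than $2K$ transmissions only if the next inter-arrival time is less than $W$ plus the packet's $2K$ potential service times. That inter-arrival time is independent of these quantities, so the event has probability at most $\lambda(\bar W+2K/\mu)$. The number of transmissions is independent of the marks. Thus a packet is lost with probability at most
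$$\epsilon\triangleq q^K\lambda(\bar W+2K/\mu)+q^{2K}.$$

The first reception of each packet is informative, so $r\ge\lambda(1-\epsilon)$. Unlimited repetition would take mean time $1/\nu$ from the start of service to success, so $w\le\lambda(\bar W+1/\nu)$. If $\epsilon<1$, then \eqref{rw} gives
\begin{equation}\label{repeat}
A_P^{Repeat(K)}\le\frac{1/\lambda+1/\nu+\bar W}{1-\epsilon}.
\end{equation}

\begin{theorem}\label{thm:nf}
Fix $\mu>0$ and $0<p<1$. As $\lambda\to0$, both $A^{nf}$ and $A^{np}$ are equal to
$$\frac1\lambda+\frac1{p\mu}+\frac{\lambda\ln^2(\mu/\lambda)}{2\mu^2\ln^2(1-p)}+O\Big(\lambda\ln\frac\mu\lambda\Big).$$
Repeat$(\lceil\ell\rceil)$ attains this expansion.
\end{theorem}
\begin{proof}
For $K=\lceil\ell\rceil$ we have $q^K\le\lambda/\mu$. Hence $\epsilon=O(\lambda^2\ell)$ and $\bar W=\lambda\ell^2/(2\mu^2)+O(\lambda\ell)$. So \eqref{repeat} matches the lower bound in Lemma \ref{lem:nf}.
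\end{proof}

\emph{Remark:} Theorems \ref{thm:fb} and \ref{thm:nf} give $A^{nf}-A^{fb}\sim\lambda\ell^2/(2\mu^2)$. In comparison, $A_P^{RT,pre}$ exceeds $A^{np}$ by $1/\nu+o(1)$, and $A_P^{RT,non}$ exceeds it by $1/\nu+1/\mu+o(1)$.

\section{PAoI under Causal Policies in Heavy Traffic}\label{sec:heavy}
We again fix $\mu$ and $p$, and let $\lambda\to\infty$. Theorem \ref{thm:fb} and the symmetry of $L$ in $\lambda$ and $\nu$ give
$$A^{off}=\frac1\nu+\frac1\lambda+O(\lambda^{-2}),$$
whereas $A_P^{RT,pre}=\frac1\nu+\frac2\lambda+O(\lambda^{-2})$. We show that the causal optimum lies strictly between the two.

\subsection{Analyzing a Good Tick}
At a given time, let $x$ be the age of the newest packet and $g$ the gap between the two newest arrivals. To define these from time $0$, extend the arrivals and ticks to negative times; the added packets are never sent. The past seen from a typical good tick has the stationary law, by the Mecke formula for Poisson processes. In particular, $x$ and $g$ are independent exponential variables with rate $\lambda$, and they are independent of the earlier ticks.

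Sending an older packet adds at least $g$ to the system time. Sending the newest packet risks having nothing informative to send at the next good tick. The following bound charges the cheaper of these two costs.

\begin{lemma}\label{lem:heavy}
Let $\eta\triangleq1/(\lambda+\nu)$ and $u\triangleq x+\min(g,\eta)$. For all parameter values,
$$A^{fb}\ge\frac1\nu+D,\qquad D\triangleq\E\{e^{-\nu x}\min(u,1/\nu)\}.$$
\end{lemma}
\begin{proof}
Put $c=1/\nu+D$. Let $s_0<0<s_1<s_2<\cdots$ be consecutive good ticks, and let $x_k,g_k,u_k$ be the values at $s_k$. Define the loss $\xi_k$ to be $\min(T,c)$ if $s_k$ is an informative reception with system time $T$, and $c$ otherwise. All sums below are over $k\ge1$ with $s_k\le t$. We have $R_c(t)\le\sum(c-\xi_k)$.

Let $U_k$ indicate that the newest packet is sent at $s_k$, with $U_0=0$. Let $Z_k$ indicate that $(s_{k-1},s_k)$ contains no arrival. If $U_{k-1}Z_k=1$, then no reception at $s_k$ can be informative. Hence
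$$\xi_k\ge cU_{k-1}Z_k+(1-Z_k)\min\{c,\,x_k+(1-U_k)g_k\}.$$
By causality, $U_k$ is determined by the history up to $s_k$. Given this history, $Z_{k+1}=1$ with probability $\nu\eta$. Since $c\nu\ge1$, shifting the index gives
$$\E\Big\{\sum cU_{k-1}Z_k\Big\}\ge\E\Big\{\sum\eta U_k\Big\}-c .$$
For either value of $U_k$,
\begin{align*}
&\eta U_k+(1-Z_k)\min\{c,\,x_k+(1-U_k)g_k\}\\
&\qquad\ge(1-Z_k)\min(u_k,1/\nu).
\end{align*}
The right side does not depend on the policy. Moreover, $Z_k=0$ exactly when there is no good tick in the last $x_k$ time units before $s_k$. So the right side has mean $D$ at a typical good tick, and $\E\{\sum\xi_k\}\ge\nu tD-c$. Therefore
$$\E\{R_c(t)\}\le\nu t(c-D)+c=t+c,$$
and Lemma \ref{lem:reward} applies.
\end{proof}

\subsection{Computing PAoI}
Lemma \ref{lem:heavy} suggests the following preemptive, feedback-free policy. Let $n$ be the newest packet. Serve packet $n-1$ if $g\le1/\lambda$ and there has been no tick since $a(n-1)$. Otherwise serve packet $n$.

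\begin{theorem}\label{thm:heavy}
Fix $\mu>0$ and $p\in(0,1]$. As $\lambda\to\infty$, both $A^{fb}$ and $A^{nf}$ are equal to
$$\frac1{p\mu}+\frac{2-1/e}\lambda+O(\lambda^{-2}).$$
The policy above attains this expansion.
\end{theorem}
\begin{proof}
Since $x\le u$, we have $e^{-\nu x}\min(u,1/\nu)\ge u-2\nu u^2$. Also $\E\{u^2\}\le6/\lambda^2$, and
$$\E\{u\}=\frac{2-e^{-\lambda\eta}}\lambda=\frac{2-1/e}\lambda+O(\lambda^{-2}).$$
The lower bound now follows from Lemma \ref{lem:heavy}.

For the upper bound, consider a typical good tick $s$ under the policy; the period before the second arrival does not affect long-run rates. If $s$ carries $n-1$, the reception is informative, because no transmission has finished since $a(n-1)$. If $s$ carries $n$ and is not informative, then an earlier good tick in $(a(n),s)$ also carried $n$. By the definition of the policy, one of two events must then occur:
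\begin{itemize}
\item $g>1/\lambda$ and $(a(n),s)$ contains a good tick. This has probability $e^{-1}\nu\eta\le\nu/(e\lambda)$.
\item $(a(n-1),s)$ contains at least two ticks. This has probability at most $\mu^2\E\{(x+g)^2\}/2=3\mu^2/\lambda^2$.
\end{itemize}
Hence
$$r\ge\nu\Big(1-\frac\nu{e\lambda}-\frac{3\mu^2}{\lambda^2}\Big).$$
The packet sent at $s$ has age at most $x+g\ind\{g\le1/\lambda\}$, so $w\le\nu(2-2/e)/\lambda$. By \eqref{rw},
$$A_P\le\frac1\nu+\frac{2-2/e}\lambda+\frac1{e\lambda}+O(\lambda^{-2}),$$
which matches the lower bound.
\end{proof}

\section{Numerical Results}\label{sec:num}
The table below evaluates \eqref{rt}, \eqref{arq} and the root of \eqref{L} for $p\mu=1$. The entries come from the formulas, not from simulation.
\begin{center}
\begin{tabular}{c|cccc}
$\lambda$&$L$&$A_P^{RT,pre}$&$A_P^{RT,pre}/L$&$A_P^{ARQ}$\\\hline
0.2&6.21&6.83&1.100&6.25\\
0.5&3.28&3.67&1.116&4.00\\
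1&2.23&2.50&1.119&$\infty$\\
2&1.64&1.83&1.116&$\infty$\\
5&1.24&1.37&1.100&$\infty$
\end{tabular}
\end{center}
The ratio stays near $\kappa$ over a wide range of loads. At $\lambda=0.2$, ARQ is within $1\%$ of the offline optimum.

Repetition also helps outside the limit of Theorem \ref{thm:nf}. For $\mu=1$, $p=0.9$ and $\lambda=0.1$, the bound \eqref{repeat} gives $A_P^{Repeat(1)}<11.72$. At this point $A_P^{RT,pre}\approx12.11$ and $A_P^{RT,non}\approx13.11$, and the FCFS formula of \cite{chen} gives about $12.22$.

\section{Conclusion}\label{sec:con}
We found the exact offline minimum of PAoI for uncoded scheduling in the $M/M/1$ system with delivery errors, and showed that preemptive retransmission is within the sharp factor $\kappa\approx1.1187$ of it. For fixed $\mu$ and $p$, we also obtained matching bounds on the causal optimum in light and heavy traffic, with and without feedback. The gains concern PAoI only, since always sending the newest packet already minimizes the age at every instant. The exact causal optimum at intermediate loads remains open, as does the value of the supremum in \eqref{range}.

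\begin{thebibliography}{12}

\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser. Real-time status: How often should one update? \emph{Proceedings of IEEE INFOCOM}, 2012.

\bibitem{costa} M. Costa, M. Codreanu, and A. Ephremides. Age of information with packet management. \emph{Proceedings of IEEE ISIT}, 2014.

\bibitem{chen} K. Chen and L. Huang. Age-of-information in the presence of error. \emph{arXiv:1605.00559}, 2016.

\bibitem{bedewy} A. M. Bedewy, Y. Sun, and N. B. Shroff. The age of information in multihop networks. \emph{arXiv:1712.10061}, 2017.

\bibitem{xu} J. Xu and N. Gautam. Peak age of information in priority queueing systems. \emph{arXiv:1906.12278}, 2019.

\bibitem{champati} J. P. Champati, R. R. Avula, T. J. Oechtering, and J. Gross. On the minimum achievable age of information for general service-time distributions. \emph{arXiv:2001.06831}, 2020.

\bibitem{akar} N. Akar, M. Moltafet, S. Ulukus, M. Codreanu, and R. D. Yates. Squeezing the most out of preemption for AoI minimization: Single-source case. \emph{arXiv:2607.19216}, 2026.

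\bibitem{li} A. Li, Y. \.Ince, and E. Uysal. Optimal preemption: Guaranteeing information freshness in mean age and beyond. \emph{arXiv:2611.26378}, 2026.

\bibitem{munari} A. Munari. On the value of retransmissions for age of information in random access networks without feedback. \emph{arXiv:2205.15077}, 2022.

\bibitem{dinkelbach} W. Dinkelbach. On nonlinear fractional programming. \emph{Management Science}, 1967, 13(7): 492-498.

\bibitem{kingman} J. F. C. Kingman. The effect of queue discipline on waiting time variance. \emph{Proceedings of the Cambridge Philosophical Society}, 1962, 58(1): 163-164.

\bibitem{vasicek} O. A. Vasicek. An inequality for the variance of waiting time under a general queuing discipline. \emph{Operations Research}, 1977, 25(5): 879-884.

\end{thebibliography}

\end{document}
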